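\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}

\title{Comparison Graphs that Guarantee\\ Linear Order Preservation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Incomplete pairwise comparison matrices are considered whose known entries follow a linear order and have a common intensity. The weights derived from such a matrix may reverse a stated preference. We ask which sets of comparisons exclude this in advance, whatever the order and the intensity, and call them safe. For the Logarithmic Least Squares Method, safety is decided by an exact test in polynomial time. We then determine all safe $4$-connected comparison graphs with sufficiently many vertices. For the Logarithmic Least Squares Method, the missing pairs should be disjoint, or form a single path with two or three edges, or a single cycle with at most five edges. For the Eigenvector Method with the eigenvalue optimal completion, they should be disjoint. Disjoint missing pairs are safe for both methods at every size, provided that the graph is connected. Wheels show that $3$-connectedness is not enough for the first classification.

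\medskip\noindent\textbf{JEL classification number}: C44

\noindent\textbf{AMS classification number}: 05C40, 05C50, 90B50, 91B08
\end{abstract}

\section{Introduction}

In the Analytic Hierarchy Process \cite{Saaty}, the weights of $n$ alternatives are derived from judgements on pairs of them. To save time, often only some of the pairs are put to the decision maker.

\begin{definition}
\emph{Incomplete pairwise comparison matrix}: Let $G$ be a simple connected graph on $\{1,\dots,n\}$. An \emph{incomplete pairwise comparison matrix} with \emph{comparison graph} $G$ has diagonal entries $a_{ii}=1$ and positive entries $a_{ij}=1/a_{ji}$ for the edges $ij$ of $G$. Its other entries are missing. A \emph{completion} fills them with positive numbers such that $a_{ij}=1/a_{ji}$ throughout.
\end{definition}

\begin{definition}
\emph{Logarithmic Least Squares Method} ($LLSM$) \cite{CW,BFR}: The $LLSM$ weights $\mathbf w$ minimize the sum of $[\log a_{ij}-\log(w_i/w_j)]^2$ over the edges of $G$.
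\end{definition}

\begin{definition}
\emph{Eigenvector Method} ($EM$) \cite{Saaty,SOD}: The $EM$ weights $\mathbf w$ form the right Perron vector of the completion with the smallest Perron eigenvalue.
\end{definition}

Since $G$ is connected, the optimal completion exists and is unique, and both weight vectors are unique up to scaling \cite[Theorems 2 and 4]{BFR}.

Csat\'o and R\'onyai \cite{CR} discovered that both methods may reverse a stated preference even if the preferences are acyclic and equally strong. They asked for a description of the matrices on which $LLSM$ avoids this. One line of later work changes the method. Faramondi, Oliva and Boz\'oki \cite{FOB} add ordinal constraints to $LLSM$, and Csat\'o \cite{Cs24} proves that the lexicographically optimal completion is free of the anomaly. The latter paper also suggests looking for restrictions on the directed graph of preferences under which $EM$ and $LLSM$ behave well. Another line restricts the numerical answers, as in the sufficient conditions of \cite{Cs25} for best--worst matrices. These results are surveyed in \cite{CB}.

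An analyst who wants to keep one of the two standard methods cannot choose the answers, but can choose the questions. Comparison graphs have been selected for the accuracy of the weights they produce \cite{SBT}. We ask instead: \emph{which comparison graphs rule out a reversal before any answer is known?} We have not found this question in the literature.

Section~\ref{S2} defines safe graphs. Section~\ref{S3} gives an exact test of safety for $LLSM$ (Theorem~\ref{test}) and lists the safe graphs among all sufficiently large $4$-connected graphs (Theorem~\ref{LLSM}). Section~\ref{S4} proves that $EM$ preserves the order if each alternative misses at most one comparison (Theorem~\ref{EMmatch}), and that no other sufficiently large $4$-connected graph is safe for it (Theorem~\ref{EM}). Section~\ref{S5} collects some open questions.

\section{Safe comparison graphs}\label{S2}

The setting is that of \cite{CR}, but the undirected graph is fixed and the preferences vary.

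\begin{definition}
\emph{Ordinal matrix}: Given $G$, a linear order of its vertices and a number $b>1$, the \emph{ordinal matrix} has $a_{ij}=b$ and $a_{ji}=1/b$ whenever $ij$ is an edge and $i$ precedes $j$.
\end{definition}

\begin{definition}
\emph{Linear order preservation} ($LOP$) \cite{CR}: The weights of an ordinal matrix satisfy $LOP$ if $w_i\ge w_j$ for every edge $ij$ such that $i$ precedes $j$. We speak of \emph{strict} $LOP$ if all these inequalities are strict.
\end{definition}

\begin{definition}
\emph{Safety}: A connected graph $G$ is \emph{safe} for a weighting method if its weights satisfy $LOP$ for every linear order and every $b>1$.
\end{definition}

Complete graphs are safe for both methods, because each row of the matrix dominates the later rows. Trees are safe too, because the weights reproduce every answer exactly. However, a tree has no redundancy at all. Our classifications concern \emph{$4$-connected} graphs, which have at least five vertices and remain connected if any three alternatives are withdrawn.

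\begin{notation}
$N(x)$ is the set of neighbours of $x$ in $G$, and $N[x]=N(x)\cup\{x\}$. The complement $H$ of $G$ is the graph of missing pairs. The Laplacian matrices of $G$ and $H$ are $\mathbf L$ and $\mathbf L_H$. The $u$th unit vector is $\mathbf 1_u$.
\end{notation}

\begin{definition}
\emph{Matching and small pattern}: $H$ is a \emph{matching} if its edges are pairwise disjoint (there may be none). It is a \emph{small pattern} if, apart from isolated vertices, it is a path with two or three edges or a cycle with three, four or five edges.
\end{definition}

\section{Safety and the Logarithmic Least Squares Method}\label{S3}

The logarithms $y_i=\log_b w_i$ of the $LLSM$ weights solve the normal equations $\mathbf L\mathbf y=\mathbf r$, where $r_i$ is the number of neighbours following $i$ minus the number preceding it. Hence $b$ plays no role in this section.

\begin{notation}
For an edge $uv$, let $h$ be the function with $h(u)=1$ and $h(v)=0$ whose value at any other vertex is the average over its neighbours. It is the electrical potential when the edges are unit resistors. We have $0\le h\le1$ and $\mathbf Lh=\kappa(\mathbf 1_u-\mathbf 1_v)$, where $\kappa>0$ is the total current. Put $G'=G-u-v$ and
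\[
I(uv)=\sum_{ij\in E(G')}|h(i)-h(j)|.
\]
This number is symmetric in $u$ and $v$.
\end{notation}

\begin{theorem}\label{test}
Let $uv$ be an edge of a connected graph $G$. The minimum of $y_u-y_v$ over all linear orders in which $u$ precedes $v$ is $(1-I(uv))/\kappa$. Hence $G$ is safe for $LLSM$ if and only if $I(uv)\le1$ for every edge, which can be decided in polynomial time.
\end{theorem}

\begin{proof}
Direct each edge from its earlier to its later end. With $t^+=\max(t,0)$,
\[
\kappa(y_u-y_v)=h^\top\mathbf r=\sum_{i\to j}\bigl(h(i)-h(j)\bigr)
=2\sum_{i\to j}\bigl(h(i)-h(j)\bigr)^+-\sum_{ij\in E(G)}|h(i)-h(j)|.
\]
The edges at $u$ contribute $\kappa$ to the last sum, and so do the edges at $v$. Thus this sum equals $2\kappa-1+I(uv)$.

Take the set consisting of $u$ and the vertices preceding it. All edges on its boundary are directed outwards, and the differences $h(i)-h(j)$ along them add up to $\kappa$. So the sum of the positive parts is at least $\kappa$. It equals $\kappa$ if $u$ is first and the other vertices follow in nondecreasing order of $h$. Finally, $h$ is obtained from one linear system for each edge.
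\end{proof}

\begin{example}
One of the counterexamples in \cite{CR} arranges the groups $\{1\}$, $\{2\}$, $\{3,4\}$, $\{5,6\}$, $\{7,8\}$ in a cycle and joins consecutive groups completely. For $u=1$ and $v=2$, the potentials of the groups are $1,0,1/3,1/2,2/3$. Therefore $I(uv)=4/3$, $\kappa=5/3$, and the minimum of $y_1-y_2$ is $-1/5$. It is attained by the order used in \cite{CR}.
\end{example}

\begin{remark}
By the proof, $I(uv)\le1$ means that the unit current from $u$ to $v$ has $\ell_1$ norm at most $2$. The maximum of this norm over the edges is known to be the competitive ratio of electrical routing \cite{LN,KM}. So $G$ is safe for $LLSM$ exactly when this ratio is at most $2$.
\end{remark}

The first classification says that, among large well connected graphs, very few pass the test.

\begin{theorem}\label{LLSM}
There is an $n_0$ such that a $4$-connected graph with $n\ge n_0$ vertices is safe for $LLSM$ if and only if $H$ is a matching or a small pattern.
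\end{theorem}

Necessity will follow from Propositions~\ref{diam} and~\ref{degree}, and sufficiency from Proposition~\ref{suff}.

\begin{notation}
For an edge $uv$, let $P=N(u)\setminus N[v]$, $Q=N(v)\setminus N[u]$ and $C=N(u)\cap N(v)$. For a vertex $x$ of $G'$, let $f(x)$ be the sum of $h(x)-h(j)$ over its neighbours $j$ in $G'$, that is, the net current leaving $x$ within $G'$.
\end{notation}

The averaging property gives
\begin{equation}\label{f}
f=1-h\ \text{ on }P,\qquad f=-h\ \text{ on }Q,\qquad f=1-2h\ \text{ on }C,\qquad f=0\ \text{ elsewhere}.
\end{equation}
In particular, $f\le1-h$ everywhere, and $f\le1-2h$ at the neighbours of $v$. If $G$ is $4$-connected, then $G'$ is $2$-connected and $0<h<1$ on $G'$.

\begin{lemma}\label{local}
Let $uv$ be an edge of a $4$-connected graph. Let $X\subseteq P$ and $Y\subseteq Q$ have no edge between them. Then $I(uv)>1$ in both of the following cases:
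\begin{enumerate}
\item[(i)] $|X|=|Y|=2$;
\item[(ii)] $|X|=3$, $Y=\{q\}$, and $q$ has a neighbour $q'$ at distance three from $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0\le t<1$, divide the vertices of $G'$ into $S=\{h>t\}$ and $T=\{h\le t\}$. Call the level $t$ \emph{proper} if both sets are nonempty. A \emph{cut edge} has its \emph{tail} in $S$ and its \emph{head} in $T$. A proper level has at least two cut edges. Moreover,
\begin{equation}\label{heads}
\text{if $S\ne\emptyset$ contains no neighbour of $v$, then there are at least three heads,}
\end{equation}
because $u$ and the heads separate $S$ from $v$.

Given a number $k$ and a function $\psi$ on $G'$, give the cut edge with tail $i$ and head $j$ the weight $k-\psi(i)+\psi(j)$. Let $c(t)$ be the total weight at level $t$. An edge $ij$ is cut on an interval of length $|h(i)-h(j)|$, so
\begin{equation}\label{layer}
kI(uv)=\sum_x\psi(x)f(x)+\int_0^1c(t)\,dt.
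\end{equation}
All integrands below are right-continuous step functions. Hence a strict inequality at one level gives a strict inequality between the integrals.

(i) Take $k=2$, and let $\psi$ be $1$ on $X$, $-1$ on $Y$ and $0$ elsewhere. By \eqref{f} and \eqref{layer},
\[
2I(uv)=2+\int_0^1(c-m)\,dt,\qquad m=|S\cap X|-|S\cap Y|.
\]
Every weight is at least $1$. So $c\ge2\ge m$ at proper levels, and $c=m=0$ at the others. As $f>0$ on $X$, the function $h$ is not constant on $G'$. After exchanging $u$ and $v$ if necessary, its maximum on $G'$ exceeds $1/2$. A vertex attaining the maximum has $f\ge0>1-2h$, so it is not adjacent to $v$. By \eqref{heads}, $c\ge3$ just below the maximum. Thus $I(uv)>1$.

(ii) Let $z$ maximize $h$ on $N(v)\setminus\{u,q\}$. The vertex $q'$ has no neighbour in $X\cup\{u,v\}$, so $q'\ne z$ and $f(q')=0$. Take $k=5$ and
\[
\psi=2\ \text{ on }X,\qquad\psi(q)=-4,\qquad\psi(q')=-2,\qquad\psi(z)=-1,\qquad\psi=0\ \text{ elsewhere}.
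\]
With square brackets denoting indicators, \eqref{f} and \eqref{layer} yield
\[
5I(uv)\ge5+\int_0^1(c-m)\,dt,\qquad m=2|S\cap X|-4[q\in S]-2[z\in S].
\]
A cut edge with head $q$ has weight at least $1$, and weight $3$ if its tail is $q'$. A cut edge with head $z$ has weight at least $2$. Any other cut edge has weight at least $3$. Again $c=m=0$ at levels that are not proper. At a proper level there are four possibilities.
\begin{itemize}
\item If $q\in S$, then $c\ge4>2\ge m$.
\item If $T=\{q\}$, then $c\ge1+1+3>4=m$, since $q$ has at least three neighbours in $G'$, including $q'$.
\item If $q\in T$, $z\in S$ and $|T|\ge2$, then there are at least two heads by the $2$-connectedness of $G'$. So $c\ge1+3\ge m$.
\item If $q,z\in T$, then \eqref{heads} applies. So $c\ge1+2+3\ge m$.
\end{itemize}

Suppose that $I(uv)\le1$. Then $c=m$ at every level. The first possibility never occurs, so $q$ minimizes $h$ on $G'$. Take $t=h(q)$. This level is proper because $f(q)<0$. The equality $c=m$ leaves at most three cut edges. Exactly one of them has head $q$, and its tail is not $q'$; hence $q'\in T$. As $f(q)=-h(q)$, this tail has potential $2h(q)$, so $h(q)<1/2$.

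On $T$ we have $h=h(q)$ and $f\le0$, with $f<0$ exactly at the heads. By \eqref{f}, $T$ contains no neighbour of $u$, and the set of heads is $T\cap N(v)$. The at most three heads therefore separate $T\setminus N(v)$, which contains $q'$, from $u$. This contradicts $4$-connectedness.
\end{proof}

\begin{proposition}\label{diam}
A $4$-connected graph that is safe for $LLSM$ has diameter at most $12$.
\end{proposition}

\begin{proof}
Let $v_0,\dots,v_D$ be a shortest path with $D\ge13$, and let $\Lambda_j$ be the set of vertices at distance $j$ from $v_0$. Denote by $n_j^-$, $n_j^0$, $n_j^+$ the numbers of vertices of $N[v_j]$ in $\Lambda_{j-1}$, $\Lambda_j$, $\Lambda_{j+1}$. Their sum is at least $5$, and $n_j^\pm\ge1$ for $0<j<D$.

For $2\le j\le D-3$, consider $u=v_j$ and $v=v_{j+1}$. Then
\begin{gather*}
|P\cap\Lambda_{j-1}|=n_j^-,\qquad|P\cap\Lambda_j|\ge n_j^0-n_{j+1}^-,\\
|Q\cap\Lambda_{j+2}|=n_{j+1}^+,\qquad|Q\cap\Lambda_{j+1}|\ge n_{j+1}^0-n_j^+.
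\end{gather*}
There is no edge between $X=P\cap\Lambda_{j-1}$ and $Y=Q\cap\Lambda_{j+2}$. This remains true if we add $P\cap\Lambda_j$ to $X$, or alternatively $Q\cap\Lambda_{j+1}$ to $Y$. Each of these three pairs has at most three vertices in total. Otherwise Lemma~\ref{local} would apply, possibly with $u$ and $v$ exchanged: a one-element side is $\{v_{j+2}\}$ or $\{v_{j-1}\}$, and then $v_{j+3}$ or $v_{j-2}$ serves as $q'$. Consequently,
\[
n_j^-+n_{j+1}^+\le3,\qquad
n_j^-+n_j^0-n_{j+1}^-+n_{j+1}^+\le3,\qquad
n_j^-+n_{j+1}^0-n_j^++n_{j+1}^+\le3.
\]
Put $\Phi_j=2n_j^++n_{j-1}^+-n_j^--n_{j-1}^-$. Adding the first two inequalities for $j$ and the third for $j-1$ gives
\[
2(n_j^-+n_j^0+n_j^+)+\Phi_{j+1}-\Phi_j\le9\qquad(3\le j\le D-3).
\]
Hence $\Phi_{j+1}\le\Phi_j-1$, and $\Phi_{10}\le\Phi_4-6$. But the first inequality shows that the counts appearing in $\Phi_4$ and $\Phi_{10}$ are $1$ or $2$. Thus $\Phi_4\le4$ and $\Phi_{10}\ge-1$, a contradiction.
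\end{proof}

\begin{proposition}\label{degree}
Let $G$ be $4$-connected and safe for $LLSM$. If it has a vertex of degree at least $90$, then $H$ is a matching or a small pattern.
\end{proposition}

\begin{proof}
\emph{Step 1: $|P|,|Q|\le24$ for every edge $uv$.}
By symmetry it is enough to consider a nonempty $P$. Put $\varepsilon=1/|P|$. Since $\sum_Pf\le I(uv)\le1$, some $x\in P$ has $h(x)\ge1-\varepsilon$. By Menger's theorem, $G-u$ contains three internally disjoint paths from $x$ to $v$. Let the $i$th end with $x_i,z_i,v$, where $x_i=x$ is allowed. Put $Z=\{z_1,z_2,z_3\}$ and $\sigma=\sum_ih(z_i)$.

The three paths from $x$ to $Z$ show that $3(1-\varepsilon)-\sigma\le1$. The net current entering $Z$ within $G'$ is $-\sum_Zf\ge2\sigma-3\ge1-6\varepsilon$. It is also at most $1$, so $\sigma\le2$. It follows that the edges of $G'$ that do not carry current into $Z$ from outside carry at most $6\varepsilon$ altogether.

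The paths from $x$ to the $x_i$ avoid $Z$, so $\sum_ih(x_i)\ge3-9\varepsilon$. Therefore the three edges $x_iz_i$ carry at least $1-9\varepsilon$ out of the set $\{x_1,x_2,x_3\}$. The net current leaving this set within $G'$ is at most $9\varepsilon$, because $f\le1-h$, and the current entering it within $G'$ is at most $6\varepsilon$. Hence $1-9\varepsilon\le15\varepsilon$, as claimed.

\emph{Step 2: $|P|+|Q|\le2$ if $u$ has degree at least $86$.}
By Step 1, $|C|\ge61$. Let $x\in P\cup Q$. By Step 1 for the edge $ux$ or $vx$, the vertex $x$ has at least $37$ neighbours in $C$. Since $\sum_C|h-1/2|=\frac12\sum_C|f|\le1$,
\[
37\,|h(x)-1/2|\le\sum_{j\in C\cap N(x)}\bigl(|h(x)-h(j)|+|h(j)-1/2|\bigr)\le2.
\]
Thus $|f(x)|\ge1/2-2/37$, and an edge inside $P\cup Q$ carries at most $4/37$. The edges of $G'$ at three such vertices would carry at least $3(1/2-2/37)-3\cdot4/37>1$.

\emph{Step 3: the structure of $H$.}
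Note that $P\cup Q$ is the symmetric difference of $N[u]$ and $N[v]$. Start from a vertex of degree at least $90$. By Step 2, the vertices within distance two of it have degree at least $86$, and $|P|+|Q|\le2$ for all their edges. A vertex at distance three would have a closed neighbourhood disjoint from that of the starting vertex, yet differing from it in at most six elements. This is impossible. So all degrees are at least $86$, all edges have $|P|+|Q|\le2$, and the same argument shows that the diameter is at most two.

Let $u$ have degree $d$ in $G$ and degree $k$ in $H$. If $ux$ is missing, then $N[u]$ and $N[x]$ differ in at most four vertices, two of which are $u$ and $x$. So $x$ has at least $d-2$ neighbours in $N(u)$. Each vertex of $N(u)$ has at most two neighbours outside $N[u]$. Hence $k(d-2)\le2d$, and $k\le2$.

The components of $H$ are therefore paths and cycles. If $u$ has degree two in $H$, then every non-isolated vertex $v$ of $H$ is within distance two of $u$ in $H$, since otherwise $uv$ is an edge of $G$ with $|P|+|Q|\ge3$. This leaves only matchings and small patterns.
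\end{proof}

\begin{proposition}\label{suff}
Let $G$ be connected. If $H$ is a matching, or if $H$ is a small pattern and $n$ is sufficiently large, then $I(uv)<1$ for every edge.
\end{proposition}

\begin{proof}
Let $\chi=\mathbf 1_u-\mathbf 1_v$, and let $\varphi$ be the solution of $\mathbf L\varphi=\chi$ with zero sum. Then $h=(\varphi-\varphi(v))/(\varphi(u)-\varphi(v))$ and $(n\mathbf I-\mathbf L_H)\varphi=\chi$. The matrix $n\mathbf I-\mathbf L_H$ is the sum of $\mathbf L$ and the all-ones matrix, so it is invertible. Hence $\varphi$ vanishes on the components of $H$ containing neither $u$ nor $v$.

We first settle a \emph{symmetric case}: $P=\{p\}$, $Q=\{q\}$, and the permutation $(u\,v)(p\,q)$ is an automorphism of $G$. Then $h(p)+h(q)=1$, and $h=1/2$ on the rest of $G'$. All terms of $f(q)$ have the sign of $h(q)-1/2$, so $f(q)=-h(q)$ forces $h(q)<1/2$. Consequently, $I(uv)\le|f(p)|+|f(q)|=2h(q)<1$.

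Let $H$ be a matching. If it covers neither $u$ nor $v$, then $I(uv)=0$. If it covers both, we are in the symmetric case. If it covers only $u$, by the pair $uq$, then $\varphi$ vanishes on $G'-q$, and $I(uv)=|f(q)|=h(q)<1$.

Let $H$ be a small pattern. Then $\varphi=\sum_{k\ge0}n^{-k-1}\mathbf L_H^k\chi$ is supported on at most seven vertices. On $G'$, the vector $\mathbf L_H\chi$ is $\pm1$ on $P\cup Q$ and zero elsewhere. By inspection, $|P|+|Q|\le2$.

If $|P|+|Q|\le1$, the variation of $\varphi$ over the edges of $G'$ is at most $1/n+O(n^{-2})$, while $\varphi(u)-\varphi(v)=2/n+O(n^{-2})$. So $I(uv)\le1/2+O(1/n)$.

If $|P|=|Q|=1$, then $u$ and $v$ are the ends of the path with three edges, or nonconsecutive vertices of the five-cycle. Both belong to the symmetric case.

Up to exchanging $u$ and $v$, it remains to treat $P=\emptyset$ and $Q=\{q_1,q_2\}$. Now $v$ is isolated in $H$, and
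\[
\varphi(v)=-\frac1n,\qquad\varphi(u)=\frac1n+\frac2{n^2}+O(n^{-3}),\qquad\varphi(q_i)=-\frac1{n^2}+O(n^{-3}).
\]
The sum of $|\varphi|$ over $G'-Q$ is at most $2n^{-3}+O(n^{-4})$, because at most two paths of length two start from $u$ in $H$. For large $n$, all current between $Q$ and the rest of $G'$ thus flows into $Q$. The variation of $\varphi$ on these edges is
\[
\sum_i\bigl(\varphi(q_i)-\varphi(v)\bigr)=\frac2n-\frac2{n^2}+O(n^{-3}).
\]
The other edges of $G'$ contribute at most $2n^{-2}+O(n^{-3})$. The total is at most $2/n+O(n^{-3})$, which is less than $\varphi(u)-\varphi(v)=2/n+2/n^2+O(n^{-3})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{LLSM}]
By Proposition~\ref{diam}, a safe $4$-connected graph with more than $90^{12}$ vertices has a vertex of degree at least $90$, so Proposition~\ref{degree} applies. The converse follows from Proposition~\ref{suff} and Theorem~\ref{test}.
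\end{proof}

Both assumptions of Theorem~\ref{LLSM} are needed, as the next two examples show.

\begin{example}\label{sporadic}
Join two copies of $K_4$ by a perfect matching. This graph is $4$-connected, and its complement is $3$-regular. For a joining edge, $h$ is $2/3$ and $1/3$ on the two halves of $G'$, so $I(uv)=1$. For any other edge, $h$ is $3/5$ and $2/5$ at the partners of $u$ and $v$ and $1/2$ on the rest of $G'$, so $I(uv)=3/5$. The graph is safe for $LLSM$, although $H$ is neither a matching nor a small pattern.
\end{example}

\begin{example}\label{wheel}
A wheel consists of a cycle $x_0,\dots,x_{m-1}$ and a hub adjacent to all its vertices. It is $3$-connected and has only $2n-2$ edges. Every wheel is safe for $LLSM$.

First let $u=x_0$ and let $v$ be the hub. The values $h_i=h(x_i)$, with $h_m=h_0=1$, satisfy $3h_i=h_{i-1}+h_{i+1}$ for $0<i<m$. This sequence is symmetric and convex. Hence $h_2\le h_1$, which gives $h_1\le1/2$ and $I(uv)=2(h_1-\min_ih_i)\le1$.

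Now let $u=x_0$ and $v=x_{m-1}$. The hub has potential $1/2$, and $g_i=h(x_i)-1/2$ is a positive multiple of $\sinh(\tau((m-1)/2-i))$, where $\cosh\tau=3/2$. The rim contributes $2g_1$ to $I(uv)$. With $k=\lfloor(m-1)/2\rfloor$, the spokes contribute
\[
2\sum_{i=1}^kg_i=2(g_0-g_1)-2(g_k-g_{k+1})\le1-2g_1.
\]
\end{example}

\section{Safety and the Eigenvector Method}\label{S4}

The $EM$ ranking may depend on $b$ \cite{CR}, so all intensities have to be examined.

\begin{notation}
In this section $[a_{ij}]$ is the optimal completion, $\lambda$ is its Perron eigenvalue, and $\mathbf w$ and $\boldsymbol\ell$ are its right and left Perron vectors. Put $e_{ij}=a_{ij}w_j/w_i$ and $e^*_{ij}=a_{ji}\ell_j/\ell_i$, so that $\sum_je_{ij}=\sum_je^*_{ij}=\lambda$.
\end{notation}

The derivative of the Perron eigenvalue with respect to $\log a_{ij}$ is proportional to $\ell_ia_{ij}w_j-\ell_ja_{ji}w_i$ \cite{Harker}. At the optimum it vanishes for every missing pair, whence
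\begin{equation}\label{foc}
e_{ij}=e^*_{ij}=\sqrt{\frac{w_j\ell_j}{w_i\ell_i}}\qquad\text{if $ij$ is missing}.
\end{equation}

For complete matrices, the limit in the following lemma is known; see Tran \cite{Tran}.

\begin{lemma}\label{limit}
Fix a connected graph and a linear order. The ratios of the $EM$ weights are continuous in $b$. If $s=\log b\to0$, then $\log(w_i/w_j)=s(y_i-y_j)+O(s^2)$, where $\mathbf L\mathbf y=\mathbf r$. In particular, a graph that is safe for $EM$ is safe for $LLSM$.
\end{lemma}

\begin{proof}
If $b$ is bounded, then so is $\lambda$, and $1/\lambda\le e_{ij}\le\lambda$. By connectedness, the ratios of the weights and then the completed entries are bounded. Continuity follows from the uniqueness of the optimum.

Complete the matrix by the ratios $b^{y_i-y_j}$, and multiply the entry in each position $(i,j)$ by $b^{y_j-y_i}$. This is a similarity transformation. The logarithms of the resulting entries are $O(s)$ and have zero row sums, so the row sums of the entries are $n+O(s^2)$. Hence $\lambda\le n+O(s^2)$.

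Put $\delta_{ij}=\log e_{ij}$. The identity $n(\lambda-n)=\sum_{i<j}(2\cosh\delta_{ij}-2)$ gives $\lambda=n+O(s^2)$ and $\delta_{ij}=O(s)$. Therefore $\sum_j\delta_{ij}=O(s^2)$. Normalize $\pi_i=w_i\ell_i$ to have sum $1$. Then
\[
\lambda\pi_j=\sum_i\pi_ie_{ij}=1+\sum_i\pi_i\delta_{ij}+O(s^2).
\]
This gives first $\pi_j=1/n+O(s)$ and then, on substitution, $\pi_j=1/n+O(s^2)$. By \eqref{foc}, $\delta_{ij}=O(s^2)$ for the missing pairs. Thus $\sum_{j\in N(i)}\delta_{ij}=O(s^2)$, that is, $\mathbf L\log\mathbf w=s\mathbf r+O(s^2)$.
\end{proof}

Two symmetries will be used. \emph{Reversing} the order transposes the matrix and exchanges $\mathbf w$ with $\boldsymbol\ell$. \emph{Rotating} the order, by moving the last alternative $k$ to the front, multiplies row $k$ by $b^2$ and divides column $k$ by $b^2$. This is a diagonal similarity, so it multiplies $w_k$ by $b^2$, divides $\ell_k$ by $b^2$, and preserves $\lambda$ and all $e_{ij}$ and $e^*_{ij}$.

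Call $b$ \emph{good} for $G$ if $EM$ satisfies $LOP$ for all orders at this intensity. If $b$ is good, $ij$ is an edge and $i$ precedes $j$, then
\begin{equation}\label{bounds}
1\le w_i/w_j\le b^2\qquad\text{and}\qquad1\le\ell_j/\ell_i\le b^2.
\end{equation}
Indeed, the upper bound on $w_i/w_j$ follows by rotating $j$ to the front, and the bounds on $\boldsymbol\ell$ follow by reversal.

\begin{theorem}\label{EMmatch}
If $G$ is connected and $H$ is a matching, then $EM$ satisfies strict $LOP$ for every linear order and every $b>1$.
\end{theorem}

\begin{proof}
The good values of $b$ form a closed subset of $(1,\infty)$. It is nonempty by Proposition~\ref{suff}, Theorem~\ref{test} and Lemma~\ref{limit}. We show that $LOP$ is strict for all orders whenever $b$ is good. Then the set is also open, and the theorem follows.

Let $b$ be good. Two consecutive alternatives that are not compared have equal weights, since exchanging them does not alter the matrix. So the weights are nonincreasing along every order, and the two symmetries give \eqref{bounds} for the missing pairs as well. Together with \eqref{foc}, this puts all $e_{ij}$ and $e^*_{ij}$ in $[1/b,b]$. If $i$ is covered by $H$, denote its partner by $i'$ and put $\rho_i=e_{ii'}$.

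Suppose that two compared alternatives have equal weights. Then so have all alternatives between them. As the missing pairs are disjoint, we can find an edge $uv$ such that $v$ immediately follows $u$ and $w_u=w_v$. This tie survives any rotation that keeps $v$ immediately after $u$. Put
\[
\beta=b-1/b,\qquad\mu=\lambda-1,\qquad\eta=\beta/\mu.
\]
We have $0<\eta<1$, since $\mu\ge e_{uv}=b$. Subtracting the row sums of $[e_{ij}]$ for $u$ and $v$ gives
\begin{equation}\label{tie}
\underbrace{b-1+(\rho_u-e_{vu'})}_{U}+\underbrace{1-1/b+(e_{uv'}-\rho_v)}_{V}=0,
\end{equation}
where a parenthesis is omitted if the corresponding partner does not exist.

\emph{Step 1: $U\ge(b-1)\eta$.}
This is clear if $u$ has no partner. Otherwise rotate $u$ to the front, normalize $w_u=w_v=1$, and put $t=w_{u'}\le1$. By \eqref{foc} and \eqref{bounds}, $\rho_u\ge\sqrt t\ge t$. As $e_{vu'}=bt$, we get $U\ge(b-1)(1-t)$. Now subtract the eigenvector equation of $u'$ from that of $u$. Column $v$ contributes $\beta$, and the other columns outside $\{u,u'\}$ contribute nonnegative terms. Hence
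\[
\mu(1-t)\ge\beta+\rho_u-t/\rho_u\ge\beta,
\]
which proves the claim.

It follows that $V<0$, so $v$ has a partner. Rotate $v'$ to the front and number the alternatives along the order, with $v'=1$ and $v=m$. Write $\rho=\rho_v$ and $w_1/w_m=x^2$, where $1\le x\le b$. Then $e_{uv'}=x^2/b$. From \eqref{tie}, Step 1 and \eqref{foc},
\begin{equation}\label{rho}
\rho\ge1+(b-1)\eta+\frac{x^2-1}b,\qquad\rho^2=x^2\,\frac{\ell_1}{\ell_m}\le x^2.
\end{equation}
In particular, $x\ge\rho>1$. If $b\le2$, then $(x^2-1)/b\ge x-1$, and \eqref{rho} is contradictory. So assume that $b>2$.

\emph{Step 2: $\rho\le x^\theta$, where $\theta=\min(1,4\eta)$.}
Only the case $4\eta<1$ needs a proof. For $1\le i<m$ define
\[
W_i=\frac1b\sum_{k\le i}w_k+b\sum_{k>i}w_k,\qquad Z_i=b\sum_{k\le i}\ell_k+\frac1b\sum_{k>i}\ell_k,
\]
where $k=1$ and $k=m$ are left out of all sums. By \eqref{foc}, the right and left eigenvector equations of $1$ and $m$ read
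\[
\frac{W_1}{w_1}=\frac{Z_1}{\ell_1}=\mu-\frac1\rho,\qquad\frac{W_{m-1}}{w_m}=\frac{Z_{m-1}}{\ell_m}=\mu-\rho.
\]
Since $\rho>1$,
\begin{equation}\label{ends}
W_1/W_{m-1}\ge x^2\qquad\text{and}\qquad\ell_m/\ell_1\ge Z_{m-1}/Z_1.
\end{equation}

Fix $1<i<m$, and put $A=W_i/w_i$ and $B=Z_{i-1}/\ell_i$. Then
\[
W_{i-1}/W_i=1+\beta/A,\qquad Z_i/Z_{i-1}=1+\beta/B.
\]
The two eigenvector equations of $i$ give
\begin{align*}
A&=\mu+1/b-e_{i1}-e_{im}+\bigl(\gamma w_{i'}/w_i-\rho_i\bigr),\\
B&=\mu+1/b-e^*_{i1}-e^*_{im}+\bigl(\gamma^{-1}\ell_{i'}/\ell_i-\rho_i\bigr).
\end{align*}
Here $\gamma=b$ if $i<i'$ and $\gamma=1/b$ if $i'<i$, and the parentheses are read as $1-1$ if $i$ has no partner. In each line the last four quantities lie in $[1/b,b]$, by \eqref{bounds}. Therefore $B\le A+4\beta$ and, as $b>2$,
\[
A\ge\mu-3\beta-1/b\ge\mu-4\beta=(1-4\eta)\mu.
\]
These imply $(1-4\eta)B\le A$. By Bernoulli's inequality,
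\[
1+\beta/B\ge1+(1-4\eta)\beta/A\ge(1+\beta/A)^{1-4\eta}.
\]
Multiplying over $1<i<m$ and using \eqref{ends}, we obtain $\ell_m/\ell_1\ge x^{2(1-4\eta)}$. By \eqref{rho}, this is $\rho\le x^{4\eta}$.

\emph{Step 3: the contradiction.}
We have $\theta^2/4\le\eta$, and $(x-1)/(b-1)\le x/b$ because $x\le b$. Hence
\[
\rho\le x^\theta\le1+\theta(x-1)\le1+\frac{\theta^2(b-1)}4+\frac{(x-1)^2}{b-1}<1+(b-1)\eta+\frac{x^2-1}b,
\]
contrary to \eqref{rho}.
\end{proof}

The small patterns, on the other hand, distinguish the two methods.

\begin{theorem}\label{EM}
There is an $n_1$ such that a $4$-connected graph with $n\ge n_1$ vertices is safe for $EM$ if and only if $H$ is a matching.
\end{theorem}

\begin{proof}
By Theorems~\ref{LLSM} and~\ref{EMmatch} and Lemma~\ref{limit}, it suffices to show that $b=2$ is not good if $H$ is a small pattern and $n$ is large. Suppose it is. Choose $u$ of degree two in $H$ and $v$ isolated in $H$. Start the order with $u$, then $v$, then the other non-isolated vertices of $H$. Let $K$ be the set of these at most six alternatives.

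Normalize $w_v=\ell_v=1$. Since $v$ is compared with every alternative, \eqref{bounds} and \eqref{foc} bound all $w_i$, $\ell_i$, $a_{ij}$ and their reciprocals by absolute constants. The rows belonging to $K$ agree outside the columns of $K$, and the same holds with rows and columns exchanged. As $\lambda\ge n$, it follows that $w_i=1+O(1/n)$ and $\ell_i=1+O(1/n)$ for $i\in K$. By \eqref{foc}, every missing entry is completed by $1+O(1/n)$.

Rows $u$ and $v$ differ only in columns $u$ and $v$ and in the two columns missing from row $u$. So
\[
\lambda(w_u-w_v)=(1-1/b)+(b-1)+2(1-b)+O(1/n)=-\tfrac12+O(1/n).
\]
This violates $LOP$ for large $n$.
\end{proof}

\begin{corollary}
For all sufficiently large $n$, the least number of missing pairs for which an ordinal matrix of size $n\times n$ can lead to a violation of $LOP$ is three for $LLSM$ and two for $EM$.
\end{corollary}

\begin{proof}
For large $n$, a graph with at most three missing pairs is $4$-connected. Two missing pairs form a matching or a path, while three with a common alternative form neither a matching nor a small pattern. Apply Theorems~\ref{LLSM} and~\ref{EM}.
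\end{proof}

\section{Conclusion}\label{S5}

For ordinal matrices, whether $LLSM$ can reverse a stated preference can be decided efficiently from the list of questions alone. If the comparison graph is large and $4$-connected, then neither $LLSM$ nor $EM$ excludes reversals unless all but at most $n/2$ of the $n(n-1)/2$ comparisons are made. Leaving out disjoint pairs is harmless for both methods at every size, as long as the graph is connected.

The size threshold in our proof is far beyond practical values, and we have not tried to optimize it. Three questions remain open:
\begin{enumerate}
\item What is the least possible $n_0$, and which $4$-connected graphs are exceptions like Example~\ref{sporadic}?
\item Are wheels the only large $3$-connected graphs that are safe for $LLSM$ besides those of Theorem~\ref{LLSM}?
\item Can safety for $EM$ be decided in polynomial time on arbitrary connected graphs?
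\end{enumerate}

\end{document}
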